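# Can Any Code Leak Less Than Marton Coding at the Gaussian MIMO Sum Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Ong and Asadi observed that the indices with which Marton coding correlates its codewords can also hide each message from an eavesdropper. We ask whether another code can hide the messages better without giving up rate. For the $K$-receiver Gaussian MIMO broadcast channel, we find the least leakage rate of every set of messages over all codes, randomized or not, at a given rate tuple that achieves the sum capacity. The result holds for almost every channel, provided that serving the eavesdropper as an extra receiver would not raise the sum capacity. Each legitimate receiver is such an eavesdropper. For channel matrices of full row rank, the result holds for a larger explicit class. One sequence of deterministic Marton codes, built without knowledge of the eavesdropper, attains all these minima at once. For these channels and eavesdroppers, we obtain a necessary and sufficient condition for individual secrecy to cost no sum rate. Some restriction on the eavesdropper is necessary: we give a channel on which these Marton codes reveal both messages while a structured code reveals neither.

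## I. Introduction

### A. Background

Individual secrecy requires each message of a broadcast to be hidden from an eavesdropper, but allows combinations of messages to leak. The messages can then help to hide one another, an idea due to Carleial and Hellman [1]. Chen et al. [2] gave inner bounds for two receivers and solved several ordered cases. Mansour et al. [3] found the individual secrecy capacity regions of degraded channels, including degraded Gaussian MIMO channels. For non-degraded Gaussian MIMO channels, the exact results that we know concern other requirements, such as joint secrecy [4] and the mutual confidentiality of two receivers [5].

These schemes add a secrecy technique to an error-correcting code. Tan, Ong and Asadi [6] asked whether the addition can be dropped. They argued that the spare indices of Marton coding [7] can replace the randomness of a wiretap code, and derived an inner bound for two receivers. A related effect was known for one receiver with i.i.d. interference, where dirty-paper binning sometimes gives secrecy at full capacity [8], [9].

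An inner bound does not say how much secrecy is lost by using Marton coding alone. To answer that, one must bound the leakage of every good code. Bustin et al. [10] described what arbitrary good codes reveal on scalar Gaussian channels, which are degraded. We know of no corresponding result for individual messages on a non-degraded channel with $K$ receivers and an external eavesdropper.

### B. Contributions

We make this comparison at the sum capacity of the Gaussian MIMO broadcast channel. As in [6], leakage is measured per channel use. There are two settings, defined in Section III-C. The first is almost every channel with a *weak* eavesdropper. The second includes every channel of full row rank with a *subordinate* eavesdropper.

In both settings, Theorem 1 gives the minimum leakage of every set of messages and shows that Marton coding alone attains it. Theorem 2 decides when individual secrecy costs no sum rate. For two receivers and a weak eavesdropper $Z$, the condition is

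$$I(U_1;Z)+I(U_2;Z)\le I(U_1;U_2),$$

where $U_1,U_2$ are explicit Gaussian variables. If it holds, no secrecy technique is needed. If it fails, no secrecy technique can avoid a loss of sum rate.

We also show that secrecy is free with high probability in large i.i.d. Gaussian systems that have fewer single-antenna receivers than transmit antennas, enough power per receiver, and an eavesdropper with proportionally few antennas. Finally, we show that Theorem 1 does not extend to all eavesdroppers.

### C. Paper Organization

Section II gives the model. Section III develops the results, and Section IV discusses their limits. The longer proofs are in the appendices.

## II. System Model

Logarithms are natural and $[K]=\{1,\dots,K\}$. For $T\subseteq[K]$ we write $M_T=(M_k)_{k\in T}$ and $R(T)=\sum_{k\in T}R_k$. The symbol $\preceq$ denotes the positive semidefinite order.

The transmitter has $t$ antennas. Receiver $k$ and the eavesdropper observe

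$$Y_k=H_kX+N_k,\qquad Z=GX+N_Z .$$

The matrices are real and may have any number of rows. The noises are standard Gaussian and independent over time. The matrix $H\neq0$ is obtained by stacking $H_1,\dots,H_K$. Taking $G=H_j$ treats receiver $j$ as an eavesdropper.

*Definition 1:* A code of length $n$ consists of

- independent uniform messages $M=(M_1,\dots,M_K)$;
- a possibly randomized encoder $M\mapsto X^n$ with $\mathsf E\|X^n\|^2\le nP$, where $P>0$; and
- a decoder for each $M_k$ from $Y_k^n$.

Let $C$ be the sum capacity without secrecy constraints. A sequence of codes is *optimal at $R$* if its error probabilities vanish and its rates converge to a tuple $R$ with $R([K])=C$.

The leakage of a set $S\subseteq[K]$ is

$$L_n(S)=\tfrac1n I(M_S;Z^n).$$

Message $k$ is *individually secret* from $Z$ if $L_n(\{k\})\to0$.

## III. Comparing Marton Coding with All Other Codes

### A. Brief Review of the Sum Capacity and Marton Coding

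By [11]–[13], $C$ is the maximum of $\frac12\log\det(I+H^{\mathsf T}QH)$ over block diagonal $Q=\operatorname{diag}(Q_1,\dots,Q_K)\succeq0$ with $\operatorname{tr}Q\le P$. Fix a maximizer and put

$$A_T=I+\sum_{k\in T}H_k^{\mathsf T}Q_kH_k,\qquad A=A_{[K]},\qquad f(T)=\tfrac12\log\det A_T,$$

$$\mathcal B=\{R:\ R(T)\le f(T)\text{ for all }T,\ \ R([K])=C\}.$$

The optimality conditions give $\operatorname{tr}Q=P$ and a number $\lambda>0$ such that

$$\Theta_k:=I-H_k(\lambda A)^{-1}H_k^{\mathsf T}\succeq0,\qquad \Theta_kQ_k=0. \tag{1}$$

We describe the Marton variables through a backward channel, as in the duality with distributed source coding [14]. Put $\Psi_k=\lambda Q_k$. Take independent $V\sim\mathcal N(0,I/\lambda)$, $N_k'\sim\mathcal N(0,\Theta_k)$, $W_k\sim\mathcal N(0,\Psi_k)$ and $N_Z$, and set

$$Y_k=H_kV+N_k',\quad U_k=\Psi_kY_k+W_k,\quad X=(\lambda A)^{-1}H^{\mathsf T}U,\quad Z=GX+N_Z. \tag{2}$$

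From now on, channel variables without a superscript $n$ refer to this Gaussian model. Densities of $U_k$ are taken on the range of $Q_k$.

By (1), $U_k=\Psi_kH_kV+W_k$. Hence $\operatorname{Cov}(V|U_T)=(\lambda A_T)^{-1}$ and $X=\mathsf E[V|U]$. It follows that $\operatorname{Cov}X=(I-A^{-1})/\lambda$, which has trace $P$ by (1). Moreover, $Y-HX$ is independent of $U$ and has covariance

$$\Sigma=H(\lambda A)^{-1}H^{\mathsf T}+\operatorname{diag}(\Theta_1,\dots,\Theta_K).$$

The diagonal blocks of $\Sigma$ are identities, so each receiver has its correct channel. We also have

$$HX=\Sigma U,\qquad I(U_T;Y)=I(U_T;V)=f(T),\qquad I(U_k;Y_k)=f(k). \tag{3}$$

The $U_k$ are independent given $Y$. Their total correlation is therefore

$$\gamma(T):=\sum_{k\in T}h(U_k)-h(U_T)=\sum_{k\in T}f(k)-f(T).$$

A *Marton code* gives each value of $M_k$ a subcodebook of independently drawn sequences $u_k^n$. For each message tuple, one jointly typical tuple of sequences is fixed in advance and mapped to $x^n$ by (2). The encoder is deterministic.

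### B. An Intuition and Two Obstacles

In a Marton code, receiver $k$ decodes a sequence of rate $f(k)$, of which only $R_k$ is message. The remaining rate $f(k)-R_k$ can absorb what the eavesdropper learns. At the sum capacity these remainders add up to $\gamma([K])$, which acts as a shared budget for secrecy.

Two obstacles prevent us from applying this count to an arbitrary code. First, such a code comes with no sequences $u_k^n$ and no subcodebooks. Second, its codewords may align at the eavesdropper, which lowers the entropy of $Z^n$. We overcome the first obstacle by extracting the variables (2) from optimality alone. The second is real, and it is the reason for restricting the eavesdropper.

### C. Problem Model

For a given eavesdropper and rate tuple, define

$$g(T)=f(T)-I(U_T;Z)=h(U_T|Z)-\sum_{k\in T}h(U_k|Y_k), \tag{4}$$

$$\Lambda(S)=\max_{T\subseteq[K]}\big[R(S\cap T)-g(T)\big]. \tag{5}$$

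We also use the effective leakage of Hou and Kramer [15],

$$\tilde L_n(S)=L_n(S)+\tfrac1n\mathrm{KL}\big(P_{Z^n}\,\|\,P_Z^{\otimes n}\big).$$

*Definition 2:* The eavesdropper is *weak* if $G^{\mathsf T}G\preceq\lambda A$. It is *subordinate* if, for some numbering of the receivers,

$$\operatorname{Cov}(U_k\,|\,U_1,\dots,U_{k-1},Z)\succeq\Psi_k\quad\text{for all }k. \tag{6}$$

By the optimality conditions (1), an eavesdropper is weak exactly when adding it as a receiver would not increase $C$. In particular, every legitimate receiver is weak. Since $\Psi_k=\operatorname{Cov}(U_k|Y_k)$, condition (6) says that the eavesdropper, told the earlier variables, estimates $U_k$ no better than receiver $k$ does.

A weak $Z$ can be simulated from $V$. It is therefore subordinate, and $g(T)=I(U_T;V|Z)$ increases with $T$. For a subordinate $Z$, the chain rule in (4) gives $g\ge0$.

The second class can be much larger than the first. Let $H=I_2$, $P=2q$ and $G=(a_1,a_2)$. The eavesdropper is weak only if $a_1^2+a_2^2\le1$. It is subordinate whenever $a_2^2\le1$ and $a_1^2\le1+qa_2^2$.

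Our converse needs either that $Q$ is unique or that $\Sigma$ is nonsingular. The latter holds whenever $H$ has full row rank. The former is generic.

**Lemma 1.** For any fixed power and numbers of antennas, the maximizer $Q$ is unique for Lebesgue almost every $H$.

*Proof:* See Appendix A.

### D. The Leakage of Marton Codes

**Lemma 2.** For every channel and every $R\in\mathcal B$, there is one sequence of Marton codes, optimal at $R$, such that $\limsup\tilde L_n(S)\le\Lambda(S)$ for all $S$ and all $G$.

*Proof:* See Appendix B.

### E. The Leakage of Arbitrary Codes

In the next three lemmas, the code sequence is any sequence that is optimal at $R$.

**Lemma 3.** If $Q$ is unique, then $R\in\mathcal B$, and $\limsup\frac1nH(M_T|Z^n)\le g(T)$ for every $T$ and every weak eavesdropper.

*Proof:* See Appendix C.

**Lemma 4.** If $\Sigma$ is nonsingular, then $R\in\mathcal B$, and $\liminf\tilde L_n(S)\ge\Lambda(S)$ for every $S$ and every eavesdropper.

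*Proof:* See Appendix D.

**Lemma 5.** If $\Sigma$ is nonsingular and the eavesdropper is subordinate, then $\mathrm{KL}(P_{Z^n}\|P_Z^{\otimes n})=o(n)$.

*Proof:* See Appendix E.

### F. Minimum Leakage and the Condition for Free Secrecy

**Theorem 1.** Suppose that either

(a) $Q$ is unique and the eavesdropper is weak, or

(b) $\Sigma$ is nonsingular and the eavesdropper is subordinate.

Then every code sequence that is optimal at $R$ has $R\in\mathcal B$ and

$$\liminf_{n\to\infty}L_n(S)\ge\Lambda(S)\quad\text{for all }S\subseteq[K]. \tag{7}$$

For each $R\in\mathcal B$, the Marton codes of Lemma 2 have $L_n(S)\to\Lambda(S)$ for all $S$ and all such eavesdroppers simultaneously.

If $\Sigma$ is nonsingular and the eavesdropper is arbitrary, the same statements hold for $\tilde L_n$. In that case the Marton codes have $L_n(S)\to\Lambda(S)-\Lambda(\emptyset)$.

*Proof:* Under (a), apply Lemma 3 to

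$$I(M_S;Z^n)\ge H(M_{S\cap T})-H(M_T|Z^n).$$

Under (b), combine Lemmas 4 and 5. Equality follows from Lemma 2 because $L_n\le\tilde L_n$. The last part follows from Lemmas 2 and 4 and the identity $L_n(S)=\tilde L_n(S)-\tilde L_n(\emptyset)$. ∎

**Theorem 2.** Require each $M_k$ to be individually secret from every member of a finite nonempty set $\mathcal Z_k$ of eavesdroppers, each satisfying (a) or (b). Put

$$s_k=\min_{Z\in\mathcal Z_k}\ \min_{T\ni k}\ g(T).$$

A tuple $R$ with $R([K])=C$ is achievable under these requirements if and only if $R\in\mathcal B$ and $R_k\le s_k$ for all $k$. Marton coding alone then achieves it. The individual secrecy sum capacity equals $C$ if and only if

$$\sum_{k\in S}s_k+f(S^c)\ge C\quad\text{for all }S\subseteq[K]. \tag{8}$$

If all the eavesdroppers are weak, (8) becomes

$$\sum_{k\in S}\max_{Z\in\mathcal Z_k}I(U_k;Z)\le\gamma([K])-\gamma(S^c)\quad\text{for all }S\subseteq[K]. \tag{9}$$

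*Proof:* Since $g\ge0$, we have $\Lambda(\{k\})=[R_k-\min_{T\ni k}g(T)]^+$. The first claim is thus a case of Theorem 1.

Achievable tuples form a compact set by a diagonal argument, so the largest secret sum rate is attained. The function $f$ is a polymatroid rank function and $s\ge0$. By Edmonds' theorem [16], the largest $R([K])$ subject to $0\le R\le s$ and all $R(T)\le f(T)$ is the minimum over $S$ of the left side of (8). This proves the second claim.

For weak eavesdroppers $g$ is increasing, so $s_k=f(k)-\max_ZI(U_k;Z)$. Substitution gives (9). ∎

*Remark 1:* Taking $S=T=[K]$ in (5) gives $\Lambda([K])\ge I(X;Z)$. Under (a) or (b), no code is jointly secret at the sum capacity unless $GX=0$ in (2). This agrees with the doubt about joint secrecy expressed in [6].

*Remark 2:* Let each receiver eavesdrop on the others, and suppose that $Q$ is unique. For $K=2$, condition (9) forces $U_1$ and $U_2$ to be independent, because $I(U_k;Y_j)\ge I(U_1;U_2)$.

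Three receivers behave differently. Give each one antenna, let $HH^{\mathsf T}$ have diagonal entries $1$ and off-diagonal entries $-0.4$, and let $P=12$. Then $Q=4I$ and, for $j\ne k$,

$$3I(U_k;Y_j)=-\tfrac32\log0.872<0.21<0.23<-\tfrac12\log(1.32^2\cdot0.36)=\gamma([3]).$$

At $R_k=C/3$, every message can therefore be kept secret from each of the other receivers.

### G. Many Receivers and Strong Eavesdroppers

The last example reflects what typically happens in large systems.

**Corollary 1.** Let the receivers have one antenna each, and let $H$ have i.i.d. $\mathcal N(0,1/t)$ entries. Suppose that $t\to\infty$, $K/t\to\beta\in(0,1)$ and $P=qK$, with $q>(1-\sqrt\beta)^{-2}$ fixed. There is $\kappa=\kappa(\beta,q)>0$ with the following property. If $G$ is independent of $H$ and has at most $\kappa t$ rows with the same distribution, then with probability tending to one, Marton coding alone achieves $C$ with each message individually secret from $Z$ and from each other receiver.

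*Proof:* See Appendix F.

The restriction on the eavesdropper in (7) cannot simply be removed.

**Proposition 1.** Let $K=t=2$ with single-antenna receivers, $P=8$, and $HH^{\mathsf T}=\begin{pmatrix}1&-0.9\\-0.9&1\end{pmatrix}$. Let $G=b\,(1,1)\Sigma^{-1}H$, so that $Z=b(U_1+U_2)+N_Z$. For every $b$, the pair $(C/2,C/2)$ is achievable with individual secrecy. For all large $b$, the Marton codes of Lemma 2 at this pair have $L_n(\{k\})\to C/2$ for both $k$.

*Proof:* See Appendix G.

## IV. Discussion and Conclusion

In the settings of Theorem 1, Marton coding alone provides all the secrecy that is available at the sum capacity. Local randomness, one-time pads, artificial noise and algebraic structure cannot lower the leakage rate of any set of messages. The encoder does not need to know the eavesdropper.

When $\Sigma$ is nonsingular, the theorem also explains the exceptions. Another code can leak less only by moving $Z^n$ further from the i.i.d. Gaussian law than the Marton code does. The code of Proposition 1 does this by alignment.

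The results concern leakage rates rather than strong secrecy, and only rate tuples that sum to $C$. When (8) fails, we prove that secrecy has a positive price but do not compute it. We also do not determine the minimum leakage to eavesdroppers outside (a) and (b).

## Appendix A

This appendix collects facts used throughout and proves Lemma 1.

**Second moments.** Take an optimal code sequence and put $\Pi_n=\frac1n\sum_i\mathsf E[X_iX_i^{\mathsf T}]$. Let $V^n$ be $X^n$ plus i.i.d. $\mathcal N(0,(\lambda A)^{-1})$ noise. By (1), each $Y_k^n$ can be simulated from $V^n$. Fano's inequality and maximum entropy give

$$nC-o(n)\le I(M;V^n)\le I(X^n;V^n)\le nC+\tfrac n2\log\det(\lambda\Pi_n+A^{-1}).$$

The last matrix has trace at most $\lambda P+\operatorname{tr}A^{-1}=t$. By the arithmetic-geometric mean inequality it must converge to $I$. Thus

$$\Pi_n\to\operatorname{Cov}X,\qquad h(V^n)=nh(V)+o(n),\qquad I(X^n;V^n|M)=o(n). \tag{10}$$

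Every maximum entropy bound below therefore takes its value in the Gaussian model, up to $o(n)$. Also,

$$\tilde L_n(S)=h(Z)-\tfrac1nh(Z^n|M_S)+o(1)=I(X;Z)-\tfrac1nI(X^n;Z^n|M_S)+o(1). \tag{11}$$

**Continuity in the eavesdropper.** Suppose that $G'^{\mathsf T}G'\preceq G^{\mathsf T}G+\eta I$. Then the output for $G'$ can be simulated from $Z^n$ and an observation of $\sqrt\eta X^n$ in standard noise. The latter carries at most $n\eta P/2$ nats. Hence $\frac1nI(X^n;Z^n|M_S)$ is a Lipschitz function of $G^{\mathsf T}G$, uniformly over codes.

**Fisher information.** Let $O^n$ be a sequence of finite second moment observed in nonsingular i.i.d. Gaussian noise, and let $B$ be side information independent of that noise. Let $J$ be the average of the $n$ diagonal blocks of the conditional Fisher information matrix of $O^n$ given $B$. Write $O_\Gamma^n$ and $J(\Gamma)$ for the same objects after adding further i.i.d. $\mathcal N(0,\Gamma)$ noise. We use the following standard facts [4], [17]:

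$$\nabla_\Gamma\,\tfrac1nh(O^n_\Gamma|B)=\tfrac12J(\Gamma),\qquad J(\Gamma+\Gamma')^{-1}\succeq J(\Gamma)^{-1}+\Gamma', \tag{12}$$

$$\tfrac1nh(O^n|B)\ge\tfrac12\log\det(2\pi eJ^{-1}). \tag{13}$$

They are de Bruijn's identity, the matrix Fisher information inequality and Stam's inequality. The second passes to averaged blocks by using the same combining matrix at every time. The third does so by Fischer's determinant inequality and the concavity of $\log\det$.

Further conditioning increases $J$. Finally, $J$ lies between the inverse of the average second moment of $O^n$ and the inverse of the noise covariance.

*Proof of Lemma 1:* Fix $H\ne0$. For block diagonal $\Delta\succ0$, let $v(\Delta)$ be the maximum of $\log\det(I+H^{\mathsf T}QH)$ subject to $\operatorname{tr}(\Delta Q)\le P$. After a change of variables, this is the problem for the channel $\Delta^{-1/2}H$. Rescaling $Q$ shows that $v$ is locally Lipschitz, so it is differentiable almost everywhere.

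Let $Q$ be a maximizer at a point $\Delta$ of differentiability. The smooth function

$$\Delta'\mapsto\log\det\Big(I+\frac{P}{\operatorname{tr}(\Delta'Q)}H^{\mathsf T}QH\Big)$$

lies below $v$ and touches it at $\Delta$. Its gradient is a negative multiple of $Q$. Hence $\nabla v(\Delta)$ and the equation $\operatorname{tr}(\Delta Q)=P$ determine $Q$.

By Fubini's theorem, there is one $\Delta$ for which $\Delta^{-1/2}H$ has a unique maximizer for almost every $H$. The map $H\mapsto\Delta^{-1/2}H$ is linear and invertible, which proves the lemma. ∎

## Appendix B

*Proof of Lemma 2:* Receivers with $Q_k=0$ have $U_k=0$ and $R_k=0$, and we omit them. The others have $R_k\ge C-f([K]\setminus k)>0$. Put $\rho_k=f(k)-R_k$. Then

$$\rho(T)-\gamma(T)=f(T)-R(T)\ge0, \tag{14}$$

with equality for $T=[K]$. Fix a finite list of eavesdroppers and a small $\delta>0$. We choose $\epsilon\in(0,\delta/8]$ below and ignore integer rounding. The letter $p$ denotes i.i.d. densities of the model (2).

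**Sequence generation.** Message $k$ has rate $R_k-\delta$. For each of its values, draw $e^{n(\rho_k+2\epsilon)}$ independent sequences from $p(u_k^n)$.

**Preselection.** Put $\iota_T=\log\big(p(u_T^n)/\prod_{k\in T}p(u_k^n)\big)$. Let $\mathcal T$ consist of the tuples with

$$\iota_T\le n(\gamma(T)+\epsilon)\ \text{ for all }T,\qquad \iota_{[K]}\ge n(\gamma([K])-\epsilon),\qquad \|x^n(u^n)\|^2\le nP.$$

For each message tuple, select any member of $\mathcal T$ in the product of its subcodebooks. If there is none, send zero.

To see that a member exists, average $w=e^{\iota_{[K]}}1_{\mathcal T}$ over this product. The mean of the average is $P_U^{\otimes n}(\mathcal T)$, which tends to $1/2$ by the central limit theorem.

Consider two index tuples that agree exactly on $T\ne\emptyset$. Since $\mathsf E[w|u_T^n]\le e^{n(\gamma(T)+\epsilon)}$ and $\mathsf Ew\le1$, their weights satisfy $\mathsf E[ww']\le e^{n(\gamma(T)+\epsilon)}$. Such pairs form a fraction at most $e^{-n(\rho(T)+2\epsilon)}$ of all pairs. By (14), the average has variance at most $2^Ke^{-n\epsilon}$. It is therefore positive with probability tending to one.

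**Change of measure.** Let $P^*$ be the law under which one specified tuple of codewords is drawn from $p(u^n)$ and transmitted, while all other codewords are drawn as before. On $\mathcal T$, the product density is at most $e^{-n(\gamma([K])-\epsilon)}p(u^n)$. Sum over the $e^{n(\gamma([K])+2K\epsilon)}$ tuples that could be selected. For an event $\mathcal E$ defined in terms of the transmitted tuple, the other codewords and the outputs, this gives

$$\Pr(\text{a tuple is selected and }\mathcal E\text{ occurs})\le e^{n(2K+1)\epsilon}P^*(\mathcal E). \tag{15}$$

Each bad event below has $P^*(\mathcal E)\le e^{-cn}$ for large $n$, with $c>0$ independent of $\epsilon$. We choose $\epsilon<c/(2K+1)$.

**Decoding.** Receiver $k$ looks for a unique codeword with

$$\log\frac{p(y_k^n|u_k^n)}{p(y_k^n)}\ge n(f(k)-\delta/4).$$

Under $P^*$, the transmitted codeword fails this test with exponentially small probability by Chernoff's bound. Each other codeword passes with probability at most $e^{-n(f(k)-\delta/4)}$. There are at most $e^{n(f(k)-3\delta/4)}$ of them.

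**Analysis of the leakage.** Let $\omega(z^n|x^n)$ be the eavesdropper's channel density. The density of $Z^n$ given $M_S=m_S$ is at most

$$\bar p(z^n)=\omega(z^n|0)+e^{-n\sum_{k\notin S}(R_k-\delta)}\sum_{u^n}1_{\mathcal T}(u^n)\,\omega(z^n|x^n(u^n)),$$

where the sum runs over all codeword tuples consistent with $m_S$. This bound does not depend on the selection rule.

Under $P^*$, we have $\mathsf E[\omega(Z^n|0)/p(Z^n)]=1$. Group the remaining terms by the set $T$ of receivers whose codeword is the transmitted one. Given the transmitted tuple and $Z^n$, each summand in group $T$ has mean at most

$$e^{n(\gamma(T)-\gamma([K])+2\epsilon)}\,p(Z^n|U_T^n).$$

The size of the group times the prefactor is at most $e^{n(\rho(T^c)-R(T\setminus S)+O(\delta))}$. By (14), the group contributes a conditional mean of at most

$$e^{n(R(S\cap T)-f(T)+O(\delta))}\,p(Z^n|U_T^n).$$

Apply Markov's inequality with a factor $e^{n\delta}$, and Chernoff's bound to $p(Z^n|U_T^n)/p(Z^n)$. Since $\Lambda(S)\ge0$, we get

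$$\log\frac{\bar p(Z^n)}{p(Z^n)}\le n\big(\Lambda(S)+O(\delta)\big) \tag{16}$$

outside an event of exponentially small $P^*$-probability.

**Choice of the codebook.** By (15), some codebook sequence has vanishing probability of a failed selection, a decoding error, or a violation of (16) for any $S$ and any listed eavesdropper.

For this sequence, $n\tilde L_n(S)$ is the mean logarithm of the ratio of the true conditional density to $p(Z^n)$. That logarithm is always at most $O(n)+\|Z^n\|^2/2$, which has second moment $O(n^2)$. By the Cauchy–Schwarz inequality, the bad events contribute $o(n)$. Thus $\limsup\tilde L_n(S)\le\Lambda(S)+O(\delta)$.

Now let $\delta\to0$, let the list exhaust the rational matrices $G$, and take a diagonal sequence. It is optimal at $R$. Equation (11) and continuity in the eavesdropper extend the bound to all $G$. ∎

## Appendix C

*Proof of Lemma 3:* Let $V_\Gamma^n$ be $V^n$ with extra $\mathcal N(0,\Gamma)$ noise. Let $J_T^n(\Gamma)$ be its averaged Fisher matrix given $M_T$.

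The functions $\frac1nh(V_\Gamma^n|M_T)$ are uniformly Lipschitz by (12). Every subsequence thus has a further subsequence on which they converge to functions $\phi_T(\Gamma)$, and on which $J_T^n(\tau I)$ converges to a matrix $J_{T,\tau}$ for each rational $\tau>0$. It suffices to work on such a subsequence. Let $J_T$ be the increasing limit of $J_{T,\tau}$ as $\tau\downarrow0$.

**A bound on the entropy increase.** For $\Gamma\succeq0$ and rational $\tau>\|\Gamma\|$, we claim that

$$\tfrac12\operatorname{tr}(\Gamma J_{T,\tau})\le\phi_T(\Gamma)-\phi_T(0)\le\tfrac12\log\det(I+J_T\Gamma). \tag{17}$$

By continuity we may assume $\Gamma\succ0$. Integrate (12) along $s\Gamma$ for $0<s\le1$. The lower bound follows from $J_T^n(s\Gamma)\succeq J_T^n(\tau I)$. For the upper bound, take a rational $\tau'$ with $0\prec\tau'I\prec s\Gamma$. Then

$$J_T^n(s\Gamma)\preceq\big(J_T^n(\tau'I)^{-1}+s\Gamma-\tau'I\big)^{-1}.$$

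Let $n\to\infty$ and then $\tau'\downarrow0$. The right side becomes $(J_T^{-1}+s\Gamma)^{-1}$, and the reverse Fatou lemma gives (17).

In particular, for every vector $v$,

$$\phi_T(s\,vv^{\mathsf T})=\phi_T(0)+\tfrac s2v^{\mathsf T}J_Tv+o(s)\quad\text{as }s\downarrow0. \tag{18}$$

**Identification of $J_T$.** By (10), the divergence of $V^n$ from $P_V^{\otimes n}$ and the information $I(X^n;V^n|M)$ are both $o(n)$. Data processing gives

$$\phi_\emptyset(\Gamma)=\tfrac12\log\det\big(2\pi e(I/\lambda+\Gamma)\big),\qquad \phi_{[K]}(\Gamma)=\tfrac12\log\det\big(2\pi e((\lambda A)^{-1}+\Gamma)\big).$$

Hence $J_\emptyset=\lambda I$ and $J_{[K]}=\lambda A$.

Let $k\notin T$, and let $v$ be orthogonal to $H_k^{\mathsf T}\ker\Theta_k$. Then $H_kv$ is in the range of $\Theta_k$, so $sH_kvv^{\mathsf T}H_k^{\mathsf T}\preceq\Theta_k$ for small $s\ge0$. For these $s$, the output $Y_k^n$ can still be simulated from $V^n_{svv^{\mathsf T}}$. By Fano's inequality,

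$$\phi_T(svv^{\mathsf T})-\phi_{T\cup k}(svv^{\mathsf T})=R_k .$$

By (18), the positive semidefinite matrix $J_{T\cup k}-J_T$ annihilates $v$. Its range thus lies in $H_k^{\mathsf T}\ker\Theta_k$, and we can write

$$J_{T\cup k}-J_T=\lambda H_k^{\mathsf T}Q_k'H_k,\qquad Q_k'\succeq0,\qquad\Theta_kQ_k'=0.$$

Add the receivers in any order and sum these equations. We obtain $H^{\mathsf T}Q'H=A-I$. Since $\Theta_kQ_k'=0$,

$$\operatorname{tr}Q'=\operatorname{tr}\big((\lambda A)^{-1}H^{\mathsf T}Q'H\big)=\operatorname{tr}(I-A^{-1})/\lambda=P.$$

Thus $Q'$ is a maximizer, and uniqueness gives $Q'=Q$. The order was arbitrary, so $J_T=\lambda A_T$ for every $T$.

**The equivocation.** Suppose first that $0\prec G^{\mathsf T}G\preceq\lambda A$. Then $Z^n$ is equivalent to $V_\Gamma^n$ with $\Gamma=(G^{\mathsf T}G)^{-1}-(\lambda A)^{-1}$. Using $R(T)=\phi_\emptyset(0)-\phi_T(0)$ and (17),

$$\begin{aligned}\lim\tfrac1nH(M_T|Z^n)&=[\phi_T(\Gamma)-\phi_T(0)]-[\phi_\emptyset(\Gamma)-\phi_\emptyset(0)]\\&\le\tfrac12\log\det(I+\lambda A_T\Gamma)-\tfrac12\log\det(I+\lambda\Gamma).\end{aligned}$$

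Since $\operatorname{Cov}(V|U_T)=(\lambda A_T)^{-1}$, the last expression is $I(U_T;V)-I(U_T;Z)=g(T)$. Continuity in the eavesdropper covers singular $G^{\mathsf T}G$. Taking $G=0$ gives $R(T)\le f(T)$. ∎

## Appendix D

*Proof of Lemma 4:* Put $\Omega=(M,X^n)$. Guided by (3), define $U^n=\Sigma^{-1}HX^n$ letter by letter. For each $T$ we construct a random function $B_T$ of $\Omega$, which contains $M_T$, and a function $\hat U_T^n$ of $B_T$, such that

$$I(\Omega;B_T)\le nf(T)+o(n),\qquad \mathsf E\|\hat U_T^n-U_T^n\|^2=o(n). \tag{19}$$

**Splitting the output.** We introduce an observation that makes the $U_k$ conditionally independent, a device from Gaussian source coding [18], [19]. Choose $\tau>0$ with $\Sigma\succ\tau I$. With independent noises, define

$$O=(\Sigma-\tau I)U+\mathcal N(0,\Sigma-\tau I),\qquad D=\tau U+\mathcal N(0,\tau I).$$

Define $O^n$ and $D^n$ from $U^n$ in the same way. The sum $O+D$ is a sufficient statistic and has the same channel law as $Y$. In particular, $M_k$ can be decoded from $(O^n,D_k^n)$.

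In the Gaussian model, the inverse covariance of $U$ given $Y$ is block diagonal on the support of $U$. Conditioning on $O$ instead subtracts $\tau I$ from it. Hence $F=\operatorname{Cov}(U|O)$ is block diagonal. Writing $F_T$ for its principal submatrix, the function

$$c(T)=I(U;D_T|O)=\tfrac12\log\det(I+\tau F_T)$$

is additive in $T$, and

$$I(U_T;O)+c(T)=I(U_T;O,D)=f(T). \tag{20}$$

For the code, Fano's inequality gives

$$H(M_k|O^n)\le I(\Omega;D_k^n|O^n)-I(\Omega;D_k^n|O^n,M_k)+o(n).$$

Maximum entropy gives $I(\Omega;D_k^n|O^n)\le nc(k)+o(n)$ and $I(\Omega;O^n)\le nI(U;O)+o(n)$. On the other hand,

$$nC-o(n)\le H(M)\le I(\Omega;O^n)+\sum_kH(M_k|O^n).$$

By (20) with $T=[K]$, these inequalities leave only $o(n)$ of slack. We conclude that

$$I(\Omega;D_k^n|O^n,M_k)=o(n),\qquad H(M_k|O^n)\le nc(k)+o(n). \tag{21}$$

Since $M$ can be decoded from $(O^n,D^n)$, we also have

$$I(\Omega;D^n|O^n)\ge nc([K])-o(n). \tag{22}$$

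**Construction of $B_T$.** Let $B_T$ consist of $M_T$ and $m_n$ copies of $D_T^n$ with independent noises, the first copy being $D_T^n$ itself. Let $m_n\to\infty$ so slowly that $m_n$ times the first quantity in (21) is still $o(n)$.

The average of the copies, divided by $\tau$, is the required $\hat U_T^n$. Mutual information is subadditive over observations that are independent given $\Omega$, so (21) gives

$$I(\Omega;B_T|O^n)\le nc(T)+o(n). \tag{23}$$

**The remaining uncertainty.** Let $F^{(n)}$ be the time average of the expected conditional covariances of the letters of $U^n$ given $(O^n,B_T)$. Let $F'$ be any limit point.

Linear estimation from $O^n$ shows that $F'\preceq F$. The estimator $\hat U_T^n$ shows that the rows and columns of $F'$ indexed by $T$ vanish. By (22), (23) and maximum entropy,

$$nc(T^c)-o(n)\le I(\Omega;D_{T^c}^n|O^n,B_T)\le\tfrac n2\log\det\big(I+\tau F^{(n)}_{T^c}\big).$$

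Together with $F'_{T^c}\preceq F_{T^c}$, this forces $F'_{T^c}=F_{T^c}$. Therefore $F^{(n)}\to\operatorname{Cov}(U|O,U_T)$.

The averaged Fisher matrix of $O^n$ given $B_T$ is $(\Sigma-\tau I)^{-1}-F^{(n)}$. This follows by writing the score as minus the inverse noise covariance times the conditional mean of the noise. The same identity in the Gaussian model shows that the limit is $\operatorname{Cov}(O|U_T)^{-1}$. By (13),

$$h(O^n|B_T)\ge nh(O|U_T)-o(n).$$

Hence $I(O^n;B_T)\le nI(U_T;O)+o(n)$. Now $I(\Omega;B_T)=I(O^n;B_T)+I(\Omega;B_T|O^n)$, so (20) and (23) prove (19).

**The leakage.** Since $B_T$ contains $M_T$, (19) gives $R(T)\le f(T)$. Linear estimation of $Z^n$ from $\hat U_T^n$ gives $h(Z^n|B_T)\le nh(Z|U_T)+o(n)$. Thus

$$\begin{aligned}h(Z^n|M_S)&\le h(Z^n|M_{S\cap T})\\&\le h(Z^n|B_T)+I(\Omega;B_T|M_{S\cap T})\\&\le n\big[h(Z|U_T)+f(T)-R(S\cap T)\big]+o(n).\end{aligned}$$

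Substitute into (11) and maximize over $T$. ∎

## Appendix E

*Proof of Lemma 5:* We compare laws in Wasserstein distance, an approach used for good codes in [20]. Write $\approx$ between two random sequences if they can be coupled with mean squared distance $o(n)$. This relation is transitive and is preserved by any fixed memoryless linear channel with Gaussian noise. We use Talagrand's inequality [21]: for $\Gamma\succ0$,

$$W_2^2\big(\mu,\mathcal N(0,\Gamma)^{\otimes n}\big)\le2\|\Gamma\|\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,\Gamma)^{\otimes n}\big).$$

Keep the notation of Appendix D. By (10), projecting each letter of $U^n$ onto the support of $U$ changes it by $o(n)$ in mean square, and we make this replacement. Generate $Y^n$ from $X^n$ with noise covariance $\Sigma$. Let $Y^n[T]$ and $Z^n[T]$ be the outputs of the memoryless channels $P_{Y|U_T}$ and $P_{Z|U_T}$ with input $U_T^n$.

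Fano's inequality gives $h(Y^n)\ge nh(Y)-o(n)$. By (19),

$$h(Y^n|B_T)\ge h(Y^n)-I(\Omega;B_T)\ge nh(Y|U_T)-o(n).$$

Subtract from $Y^n$ its linear estimate based on $\hat U_T^n$. The residual has average second moment tending to $\operatorname{Cov}(Y|U_T)$. Its conditional divergence from the corresponding i.i.d. Gaussian law, given $B_T$, is therefore $o(n)$. Talagrand's inequality and (19) give

$$(U_T^n,Y^n)\approx(U_T^n,Y^n[T])\quad\text{for all }T. \tag{24}$$

Number the receivers as in (6). We prove by downward induction on $k$ that

$$(U_T^n,Z^n)\approx(U_T^n,Z^n[T])\quad\text{for }T=\{1,\dots,k\}. \tag{25}$$

For $k=K$ this holds because $X^n-(\lambda A)^{-1}H^{\mathsf T}U^n$ has mean square $o(n)$ by (10).

Assume (25) for $T$, and let $S=T\setminus k$. Given $U_S$, both $Y$ and $Z$ are outputs of linear Gaussian channels with input $U_k$. Condition (6) states that $\operatorname{Cov}(U_k|U_S,Z)\succeq\operatorname{Cov}(U_k|U_S,Y)$. The second channel is thus a degraded version of the first. In other words, there is a linear Gaussian channel $\Phi$, with input $(U_S,Y)$, that turns $P_{Y|U_T}$ into $P_{Z|U_T}$. Averaging over $U_k$ shows that it also turns $P_{Y|U_S}$ into $P_{Z|U_S}$.

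Jointly with $U_S^n$, the induction hypothesis and two uses of (24) give

$$Z^n\approx Z^n[T]\overset{d}{=}\Phi(U_S^n,Y^n[T])\approx\Phi(U_S^n,Y^n)\approx\Phi(U_S^n,Y^n[S])\overset{d}{=}Z^n[S].$$

This completes the induction.

For $k=0$, (25) says that $W_2^2(P_{Z^n},P_Z^{\otimes n})=o(n)$. Add independent white Gaussian noise of variance $\eta>0$, and call the results $Z_\eta^n$ and $Z_\eta$. By convexity of divergence,

$$\mathrm{KL}\big(P_{Z_\eta^n}\|P_{Z_\eta}^{\otimes n}\big)\le W_2^2(P_{Z^n},P_Z^{\otimes n})/(2\eta)=o(n).$$

With (10), this gives $I(X^n;Z^n)\ge I(X^n;Z_\eta^n)=nI(X;Z_\eta)+o(n)$. Let $\eta\downarrow0$ and use (11) with $S=\emptyset$. ∎

## Appendix F

*Proof of Corollary 1:* Fix $a$ with $1/q<a<(1-\sqrt\beta)^2$. With probability tending to one, the eigenvalues of $HH^{\mathsf T}$ lie in $[a,4]$; see [22]. All further estimates hold simultaneously for all receivers with probability tending to one, by Gaussian and chi-square tail bounds.

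**The powers.** Let $h_k^{\mathsf T}$ be row $k$ of $H$ and put $\alpha_k=h_k^{\mathsf T}A_{[K]\setminus k}^{-1}h_k$. This is at least the squared distance of $h_k$ from the span of the other rows, so $\alpha_k\ge a$. Condition (1) reads $Q_k=(1/\lambda-1/\alpha_k)^+$. The $Q_k$ have mean $q$, so

$$0<q-1/a\le Q_k\le1/\lambda\le q+1/a.$$

Thus every $\Theta_k$ is zero. The variables $\tilde U_k=U_k/\sqrt{\Psi_k}$ have covariance $I+Q^{1/2}HH^{\mathsf T}Q^{1/2}$. Its eigenvalues lie in $[qa,\ell]$, where $\ell=1+4(q+1/a)$.

**The rates.** Average the two vertices of $\mathcal B$ given by the natural order and its reverse. This gives

$$f(k)-R_k=\tfrac12I(U_k;U_1,\dots,U_{k-1})+\tfrac12I(U_k;U_{k+1},\dots,U_K).$$

One of the two index sets, say $T$, has at least $(K-1)/2$ elements. The squared multiple correlation of $U_k$ with $U_T$ is at least

$$\frac{(q-1/a)^2}{\ell^2}\sum_{j\in T}(h_k^{\mathsf T}h_j)^2.$$

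Given $h_k$, the sum is distributed as $\|h_k\|^2\chi^2_{|T|}/t$, so it exceeds $a\beta/3$. Hence $f(k)-R_k\ge c$ for a constant $c=c(\beta,q)>0$.

**The other receivers.** They are weak eavesdroppers. For $j\neq k$, we have $I(U_k;Y_j)\le I(Y_k;Y_j)$ in the model (2). The correlation of $Y_k$ and $Y_j$ is the cosine between $h_k$ and $h_j$, which tends to zero uniformly. So $I(U_k;Y_j)\le c$.

**The external eavesdropper.** Write $X=\sum_kb_k\tilde U_k$ and put $d_k=\mathsf E[X\tilde U_k]/(\operatorname{Var}\tilde U_k)^{1/2}$. Since $\operatorname{Cov}X\preceq I/\lambda$ and $\operatorname{Cov}\tilde U\succeq I$, both $b_k$ and $d_k$ have squared norm at most $1/\lambda$. They are independent of $G$, so $\|Gb_k\|^2$ and $\|Gd_k\|^2$ are at most $2\kappa/\lambda$.

The inverse variance of $\tilde U_k$, given $Z$ and all the other $\tilde U_j$, is then at most $1/(qa)+2\kappa/\lambda$. For small $\kappa$ this is below one. Thus $Z$ is subordinate, and (4) shows that $g$ is increasing.

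The squared multiple correlation of $U_k$ with $Z$ is at most $\|Gd_k\|^2$, so $I(U_k;Z)\le c$ for small $\kappa$. We have shown that $R_k\le s_k$ for all $k$, and Theorem 2 applies. ∎

## Appendix G

*Proof of Proposition 1:* By symmetry and concavity, $Q=4I$. The variables $U_1,U_2$ have equal variances and correlation $-0.72$. Therefore

$$2I(U_1;U_1+U_2)=\log(2/1.72)<-\tfrac12\log(1-0.72^2)=I(U_1;U_2). \tag{26}$$

As $b\to\infty$, the information $I(U_k;Z)$ stays bounded while $I(U;Z)\to\infty$. For large $b$, the maximum in (5) is thus attained at $T=\{1,2\}$ for every $S$. Theorem 1 then gives the Marton leakage $\Lambda(\{k\})-\Lambda(\emptyset)=C/2$.

For the structured code we use a common parity-check matrix, following Körner and Marton [23], within the random binning method of Yassaee et al. [24]. Alignment of this kind was used for secrecy by He and Yener [25].

**Quantization.** Fix $R<C/2$. Shrink $U_1,U_2$ slightly and round them to a finite part of a common fine grid. Call the results $\bar U_1,\bar U_2$ and put $\bar U_0=\bar U_1+\bar U_2$. We can arrange that the input $(\lambda A)^{-1}H^{\mathsf T}\bar U$ has power below $P$. Let $\bar Y_k$ be the resulting outputs.

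As the approximation improves, the following bounds hold in the limit:

- $I(\bar U_k;\bar Y_k)\ge I(U_k;Y_k)$, by lower semicontinuity;
- $I(\bar U_1;\bar U_2)\le I(U_1;U_2)$, by data processing;
- $I(\bar U_k;\bar U_0)\le I(U_k;U_1+U_2)$.

For the last bound, write $I(\bar U_k;\bar U_0)=H(\bar U_k)+H(\bar U_0)-H(\bar U_1,\bar U_2)$. Apply maximum entropy to the first two terms and the usual limit for quantized entropy to the third.

We have $C=2I(U_1;Y_1)-I(U_1;U_2)$. By (26) and symmetry, a fine enough approximation therefore admits an $r>H(\bar U_k|\bar Y_k)$ with

$$R+r<H(\bar U_k|\bar U_0),\qquad 2R+2r<H(\bar U_1,\bar U_2). \tag{27}$$

**Binning.** Draw $(\bar U_1^n,\bar U_2^n)$ i.i.d. Identify the grid with the integers and reduce modulo a large prime. Let $\sigma_k$ be the syndrome of $\bar U_k^n$ under a uniformly random parity-check matrix, with syndrome rate $r$. Use the same matrix for both $k$.

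Receiver $k$ can recover $\bar U_k^n$ from $(\bar Y_k^n,\sigma_k)$ by linear Slepian–Wolf decoding. The sum $\sigma_1+\sigma_2$ is a function of $\bar U_0^n$. Let $M_k$ be the index of $\bar U_k^n$ under an independent uniform random binning of rate $R$.

We use the distributed leftover hash lemma [26] in the following form. Let $S\subseteq\{1,2\}$, and let $\Xi$ be side information that does not depend on the binnings. Suppose that for some $\epsilon>0$, with probability tending to one,

$$p(\bar U_T^n|\Xi)\le e^{-n(|T|R+\epsilon)}\quad\text{for every nonempty }T\subseteq S.$$

Then $M_S$ is asymptotically uniform and independent of $\Xi$, in total variation averaged over the binnings.

First take $S=\{k\}$ and $\Xi=(\bar U_0^n,\sigma_1,\sigma_2)$. Given $\bar U_0^n$, the two syndromes together have rate only $r$, so the first inequality in (27) verifies the hypothesis. Next take $S=\{1,2\}$ and $\Xi=(\sigma_1,\sigma_2)$. The second inequality in (27) handles $T=S$. The singletons follow from the first case, because removing side information raises a conditional probability by a factor above $e^{n\epsilon'}$ with probability at most $e^{-n\epsilon'}$.

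**The code.** By averaging, fix the matrix, the binnings and the values of $\sigma_1,\sigma_2$ so that these total variation distances, the decoding errors and the probability of exceeding the power all vanish. Given uniform messages, the encoder draws $\bar U^n$ from its conditional law given the messages and the fixed syndromes. It sends zero if that law is undefined or the power is exceeded.

The resulting joint law is within $o(1)$ in total variation of the binning model conditioned on the syndromes. In that model, $Z^n$ depends on $\bar U^n$ only through $\bar U_0^n$. Thus each $M_k$ is asymptotically independent of $Z^n$ in total variation. Since $M_k$ takes $e^{nR}$ values, $I(M_k;Z^n)=o(n)$. Letting $R\uparrow C/2$ completes the proof. ∎
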